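# Dynamic Regret for Non-Stationary Linear Bandits When Decision Sets See $b$ Bits of Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feasible actions often react to past rewards, but only through a few signals, such as the time at which a campaign exhausts its click budget. We ask how much regret a limited amount of such feedback can cause. We study $K$-armed contextual linear bandits in dimension $d$, with Gaussian noise and a known path-length budget $P_T$. The decision sets may depend arbitrarily on past actions, but they receive at most $b$ bits about past rewards. For $T\ge d^2(1+P_T)$, we determine the minimax dynamic regret for every $b$, up to logarithmic factors. Let $\kappa=\min\{K,d\}$. Without drift, the first $d/\kappa$ bits are free, and the regret then grows as $(\kappa db)^{1/4}\sqrt T$ until $b=d$. When drift dominates, the intermediate rate is instead $\kappa^{1/4}(db)^{1/8}T^{5/8}P_T^{1/4}$, and it saturates at $b=(dTP_T^2)^{1/3}$.

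## 1. Introduction

In ad display and similar applications, the feasible actions at a round are produced by eligibility rules that read the past. Some rules read only past decisions: a frequency cap removes an ad that has been shown too often. Others read outcomes: a campaign is paused when its click budget runs out. Rules of the second kind often use very little information. A campaign may collect a million rewards and affect eligibility through a single stopping time.

Linear bandit theory has concentrated on two extreme models. For drifting parameters, Hu et al. (2026) prove the dynamic-regret bound $\widetilde O(d\sqrt T+d^{5/6}T^{2/3}P_T^{1/3})$ when decision sets may depend on the entire history. For $K$ arms fixed in advance, they prove $\widetilde O(\sqrt{dT}+\sqrt d\,T^{2/3}P_T^{1/3})$ and sketch a lower bound of order $\sqrt{dT}+(\kappa d)^{1/6}T^{2/3}P_T^{1/3}$. For a fixed parameter, Jin (2026) shows that full adaptivity raises the minimax regret from $\widetilde\Theta(\sqrt{dT})$ to $\widetilde\Theta(\kappa^{1/4}\sqrt{dT})$.

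The examples that motivate the adaptive model of Hu et al. (2026), such as caps, pacing, and engagement signals, often lie between these extremes. This suggests a quantitative question: *how much must the decision sets know about the rewards before their adaptivity costs anything, and how quickly does the cost then grow?*

**Our contributions.** We allow the decision sets to read all past actions and $b$ bits of reward feedback over the horizon. Define

$$
R_0:=\sqrt{dT}+(\kappa d)^{1/6}T^{2/3}P_T^{1/3},
\qquad
R_\infty:=\kappa^{1/4}\bigl(\sqrt{dT}+d^{1/6}T^{2/3}P_T^{1/3}\bigr).
$$

Theorems 1 and 2 show that, up to logarithmic factors in $K$ and $T$, the minimax dynamic regret is

$$
R_b:=\min\Bigl\{R_\infty,\;R_0+(\kappa db)^{1/4}\sqrt T+\kappa^{1/4}(db)^{1/8}T^{5/8}P_T^{1/4}\Bigr\}.
\tag{1}
$$

The price of feedback takes different forms in two regimes:

- **No drift.** The regret has order $R_0$ for $b\le d/\kappa$. It grows as $b^{1/4}$ for $d/\kappa\le b\le d$, and has order $R_\infty$ thereafter.
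- **Dominant drift, $TP_T^2\ge d^2$.** Put $b_\star=(dTP_T^2)^{1/3}$. The regret has order $R_0$ for $b\le\kappa^{-2/3}b_\star$. It grows as $b^{1/8}$ up to $b_\star$, and has order $R_\infty$ thereafter.

The main idea is to measure feedback and drift in the same unit: the number of corrections needed to keep a linear estimator accurate. With restarts every $\Delta$ rounds, drift costs as much as $\Delta^2P_T^2/(dT)$ bits of feedback. Balancing this quantity against $b$ produces the exponent $1/8$.

**Related work and positioning.** To our knowledge, no earlier bound for this problem depends on the amount of feedback. Our upper bound is also polynomially smaller in $d$ than both bounds of Hu et al. (2026), for every $b$ and polynomially many arms. Their algorithms, however, cover sub-Gaussian noise and avoid enumerating experts. Our policy uses Gaussian noise and is not computationally efficient.

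The closest technical work is Jin (2026). We borrow from it the use of repair lists as experts, the bonus that charges uncertainty to played actions, and the Gaussian hidden-arm construction. We add repair counts governed by $b$ and $P_T$, and a way to hide the arm using few bits and a parameter of small norm.

Our holdout chain combines Gaussian data splitting (Neufeld et al. 2024), mistake-driven query answering (Hardt and Rothblum 2010), and description-length arguments for holdout reuse (Dwork et al. 2015). Layered and correction-based mechanisms for adaptive queries also appear in Nikolov and Tang (2026) and Gribelyuk et al. (2026). Restarting follows Besbes et al. (2015), and bounding the precision matrix is a classical device in recursive estimation (Goodwin and Sin 1984). Communicating a sample by rejection sampling follows Harsha et al. (2010).

**Organization.** Section 2 defines the feedback budget. Section 3 proves the upper bound, Section 4 proves the lower bound, and Section 5 concludes. The appendix contains four technical lemmas.

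## 2. Problem Setting

At round $t\in[T]$, the learner sees a list $\mathcal A_t=(x_t(i))_{i\in[K]}$ of vectors in the unit ball of $\mathbb R^d$, with repetitions allowed. It selects $i_t$, plays $a_t=x_t(i_t)$, and observes $r_t=\mu_t(i_t)+\xi_t$, where $\mu_t(i)=\langle x_t(i),\theta_t\rangle$. Throughout, $d,K\ge2$ and $T\ge d^2(1+P_T)$. The letters $c,C$ denote positive universal constants.

**Assumption 1 (Gaussian reward noise).** Each $\xi_t$ is $N(0,1)$ and is independent of everything determined before it, including $a_t$.

**Assumption 2 (Path length).** The parameters are fixed in advance, $\|\theta_t\|\le1$, and $\sum_{t<T}\|\theta_{t+1}-\theta_t\|\le P_T$.

**Assumption 3 (Feedback budget).** Before round $t$, a *monitor* reads the full history and emits a message $z_t$. The string $(z_1,\dots,z_T)$ always belongs to a fixed set $\mathcal Z$ with $|\mathcal Z|\le2^b$. A fixed *rule* computes $\mathcal A_t$ from $(i_1,\dots,i_{t-1})$ and $(z_1,\dots,z_t)$.

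The monitor, the rule, and $\mathcal Z$ are unknown to the learner and may depend on the parameter path. Because whole strings are counted, the timing of a message is charged to the budget.

Frequency caps have $b=0$. If feedback triggers at most $m$ pauses among $n$ campaigns, one may take $b=m\log_2(1+nT)$. The case $b=\infty$ allows all adaptive non-anticipating sets.

*Dynamic regret.* Let
$$\operatorname{Reg}_T:=\mathbb E\sum_{t=1}^T\Bigl(\max_i\mu_t(i)-\mu_t(i_t)\Bigr).$$
Policies may depend on $(d,K,T,P_T,b)$.

*Block notation.* For an interval $\mathcal I$, let $P_{\mathcal I}$ be the path length inside $\mathcal I$. For a block length $\Delta$, define

$$
G(\Delta):=\frac{d^2}{\Delta^2}\Bigl(1+\frac\kappa d\min\Bigl\{\frac{b\Delta}T,d\Bigr\}\Bigr),
\qquad
F(\Delta):=G(\Delta)+\frac{\kappa\Delta P_T^2}{T^2}.
$$

Let $\Delta_\star$ be the smallest integer $\Delta\in[T]$ with $G(\Delta)\le\kappa\Delta P_T^2/T^2$, and let $\Delta_\star=T$ if there is none. Lemma 4 in the appendix shows that

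$$
\Delta_\star\ge d,
\qquad
T\,F(\Delta_\star)^{1/4}\asymp T\,G(\Delta_\star)^{1/4}\asymp R_b .
\tag{2}
$$

## 3. An Upper Bound for Decision Sets with a Feedback Budget

Fix an integer $\Delta\in[d,T]$ and split the horizon into $N=\lceil T/\Delta\rceil$ consecutive blocks of length at most $\Delta$. Set $\Lambda=\Delta/d$ and $L=1+\lceil\log_3T\rceil$. Define

$$
\begin{aligned}
\mathcal E&:=3N+3\Lambda P_T^2/N+\min\{5(b+1),\,6LNd(1+\log T)\},\\
\alpha^2&:=10\log(12KT)+\sqrt{\kappa\Lambda\mathcal E/T},
\qquad \beta:=3L^{3/2}\alpha .
\end{aligned}
$$

*Algorithmic idea.* The learner's actions reveal information about its estimation noise, and the rule reads these actions at no charge. We control this leakage by evaluating a restarted linear estimator through a chain of holdouts. The remaining errors, due to feedback and drift, can be removed by $\mathcal E/\alpha^2$ repairs in expectation. The learner does not know which repairs are needed, so an exponential-weights master aggregates all repair lists.

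*The holdout chain.* After observing $r_t$, draw independent standard normals $\epsilon_t^1,\dots,\epsilon_t^L$ with average $\bar\epsilon_t$. Put
$$y_t^j:=r_t+\sqrt L(\epsilon_t^j-\bar\epsilon_t)=\mu_t(i_t)+\sqrt L\,\xi_t^j .$$
The variables $\xi_t^j=\xi_t/\sqrt L+\epsilon_t^j-\bar\epsilon_t$ are jointly Gaussian with identity covariance, and hence are i.i.d. $N(0,1)$.

View $y^j$, $\xi^j$, and $\boldsymbol\mu:=(\mu_t(i_t))_t$ as vectors in $\mathbb R^T$. Define

$$
D^j:=\frac{y^j-y^{j+1}}{\sqrt{2L}}=\frac{\xi^j-\xi^{j+1}}{\sqrt2}\quad(j<L),
\qquad D^L:=\xi^L .
$$

Link $j\in[L]$ stores a vector $c^j\in\mathbb R^T$, initially zero. A *query* is a vector $v$ with $\|v\|\le1$, supported on past rounds. On receiving it, each link repeats the correction

$$
c^j\leftarrow c^j+\alpha\operatorname{sign}\bigl(\langle v,D^j-c^j\rangle\bigr)\,v
$$

until $|\langle v,D^j-c^j\rangle|\le\alpha$. The chain then returns
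$$\operatorname{Ans}(v):=\Bigl\langle v,\;y^1-\sqrt{2L}\sum_{j<L}c^j\Bigr\rangle .$$
The learner can run the links $j<L$. Link $L$ exists only in the analysis. The chain is never restarted.

*The block estimator.* At the start of each block, set $B_t=I_d$ and $W_t=0\in\mathbb R^{d\times T}$. Within the block, update

$$
C_t=B_t+a_ta_t^\top,\qquad
W_{t+1}=C_t^{-1}(B_tW_t+a_t\mathbf e_t^\top),\qquad
B_{t+1}=C_t\wedge\Lambda .
\tag{3}
$$

Here $\mathbf e_t$ is the $t$th basis vector, and $C_t\wedge\Lambda$ truncates the eigenvalues of $C_t$ at $\Lambda$. Thus $I\preceq B_t\preceq\Lambda I$. Write $s_t(i)=\|x_t(i)\|_{B_t^{-1}}$ and $\bar x_t(i)=x_t(i)/s_t(i)$, with $\bar x_t(i)=0$ for a zero arm.

*Repair lists.* A repair is a tuple $(t,i,\varsigma,k)\in[T]\times[K]\times\{\pm1\}\times\{0,\dots,T\}$. Each finite list $\sigma$ of repairs is an expert, with prior weight $w(\sigma)=\frac12(8KT^2)^{-|\sigma|}$. These weights sum to at most one.

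An expert keeps an offset $g\in\mathbb R^d$. The offset is reset to zero in each block, and is multiplied by $C_t^{-1}B_t$ at the end of round $t$. When arm $i$ is processed at round $t$, each listed repair $(t,i,\varsigma,k)$ adds to $g$ the vector

$$
\varsigma\alpha\sqrt L\,W_tW_t^\top\bar x_t(i)\quad\text{if }k=0,
\qquad
\varsigma k\alpha\,B_t^{-1}\bar x_t(i)\quad\text{if }k\ge1 .
\tag{4}
$$

*The master.* Put
$$\Gamma=(1+\mathcal E/\alpha^2)\log(8KT^2),\qquad \eta=\tfrac18\sqrt{\Gamma/(L\kappa T)},\qquad \gamma=4L\eta\kappa .$$
If $L\kappa\Gamma>T$, the policy plays arbitrarily. Otherwise $\gamma\le1/2$, and it runs Algorithm 1.

By Kiefer and Wolfowitz (1960), there is a distribution $\nu_t$ on $[K]$ whose second-moment matrix $H$ has range $\operatorname{span}\mathcal A_t$ and satisfies $x_t(i)^\top H^+x_t(i)\le\kappa$ for all $i$.

**Algorithm 1 (Restarted estimation with a holdout chain and repairs).** At each round $t$:

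1. For $i=1,\dots,K$ in order, query $v_{t,i}=W_t^\top\bar x_t(i)$. Each expert $\sigma$ applies its repairs for $(t,i)$ and then records
$$\widehat\mu_t^\sigma(i)=\operatorname{clip}_{[-1,1]}\bigl(s_t(i)\operatorname{Ans}(v_{t,i})-\langle x_t(i),g\rangle\bigr).$$
2. Set $h_t(i)=\min\{2,\beta\sqrt\Lambda\,s_t(i)^2/2\}$. Expert $\sigma$ recommends $\sigma_t\in\arg\max_i\{\widehat\mu_t^\sigma(i)+h_t(i)\}$.
3. Let $q_t$ be the law of $\sigma_t$ under weights proportional to $w(\sigma)\exp\bigl(\eta\sum_{u<t}\widehat f_u(\sigma_u)\bigr)$. Draw $i_t\sim p_t=(1-\gamma)q_t+\gamma\nu_t$.
4. Let $H_t=\sum_ip_t(i)x_t(i)x_t(i)^\top$ and $\ell_t(i)=x_t(i)^\top H_t^+x_t(i)$. Observe $r_t$, form its copies, and set
$$\widehat f_t(i)=x_t(i)^\top H_t^+a_t\,y_t^1+2h_t(i)+2L\eta\,\ell_t(i).$$
5. Update (3) and the offsets, or reset them if the block ends.

Lemma 1 bounds the number of repairs needed on one block. Its first part also shows that the queries in step 1 have norm at most one.

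**Lemma 1.** On every block $\mathcal I$, the following statements hold.

(a) $W_tW_t^\top\preceq B_t^{-1}$.

(b) $\sum_{t\in\mathcal I}s_t(i_t)^2\le2d(1+\log T)$.

(c) Fix $k\ge1$ and $y\in\{\boldsymbol\mu,y^L\}$. Maintain an offset $g$ as above, and write $e=W_ty-g-\theta_t$. At each $(t,i)$, apply the repair $(t,i,\operatorname{sign}\langle x_t(i),e\rangle,k)$ repeatedly until $|\langle x_t(i),e\rangle|\le k\alpha s_t(i)$. The number $V$ of repairs satisfies
$$k^2\alpha^2\,\mathbb EV\le3(1+\Lambda P_{\mathcal I}^2)+6Ld(1+\log T)\,\mathbf 1\{y=y^L\}.$$

*Proof of Lemma 1.* (a) Column $t$ of $W_t$ is zero. By induction,
$$W_{t+1}W_{t+1}^\top=C_t^{-1}(B_tW_tW_t^\top B_t+a_ta_t^\top)C_t^{-1}\preceq C_t^{-1}\preceq B_{t+1}^{-1}.$$

(b) Adding $a_ta_t^\top$ raises the log-determinant by $\log(1+s_t(i_t)^2)\ge s_t(i_t)^2/2$. Truncation lowers it by at most $1/\Lambda$ times the trace removed. The total trace removed is at most the total trace added, which is at most $\Delta$. Hence $\frac12\sum_t s_t(i_t)^2\le d\log\Lambda+\Delta/\Lambda\le d(1+\log T)$.

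(c) A repair lowers $\|e\|_{B_t}^2$ by $2k\alpha|\langle\bar x_t(i),e\rangle|-k^2\alpha^2\ge k^2\alpha^2$. Between rounds, $e$ becomes $e'-(\theta_{t+1}-\theta_t)$, where
$$e'=C_t^{-1}(B_te+a_t\zeta_t),\qquad \zeta_t=y_t-\mu_t(i_t).$$
Given the past and $a_t$, the variable $\zeta_t$ has mean zero and variance $v_y:=L\mathbf 1\{y=y^L\}$. Since $B_tC_t^{-1}B_t\preceq B_t$,
$$\mathbb E\|e'\|_{C_t}^2\le\mathbb E\|e\|_{B_t}^2+v_y\,\mathbb Es_t(i_t)^2 .$$

Put $\rho_t=\|\theta_{t+1}-\theta_t\|/P_{\mathcal I}$, with $\rho_t=0$ if $P_{\mathcal I}=0$. We have $B_{t+1}\preceq C_t$ and $B_{t+1}\preceq\Lambda I$, so Young's inequality gives
$$\|e'-(\theta_{t+1}-\theta_t)\|_{B_{t+1}}^2\le(1+\rho_t)\bigl(\|e'\|_{C_t}^2+\rho_t\Lambda P_{\mathcal I}^2\bigr).$$

Let $\phi_t=\mathbb E\|e\|_{B_t}^2$ at the start of round $t$, and let $V_t$ count that round's repairs. Then
$$\phi_{t+1}\le(1+\rho_t)\bigl(\phi_t-k^2\alpha^2\mathbb EV_t+v_y\mathbb Es_t(i_t)^2+\rho_t\Lambda P_{\mathcal I}^2\bigr).$$
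The initial value is at most one, and $\phi_t\ge k^2\alpha^2\mathbb EV_t$ in the last round. Since $\sum_t\rho_t\le1$, all partial products of the factors $1+\rho_t$ lie in $[1,3]$. Divide by these products, telescope, and apply (b). ∎

Lemma 2 shows that the number of corrections at the unobserved link depends on the feedback budget and not on the dimension.

**Lemma 2.** After every query $v$ of Algorithm 1,

$$
|\operatorname{Ans}(v)-\langle v,y^L\rangle|\le2L^{3/2}\alpha,
\qquad
|\operatorname{Ans}(v)-\langle v,\boldsymbol\mu+\sqrt L\,c^L\rangle|\le2L^{3/2}\alpha .
\tag{5}
$$

If $U_j$ is the total number of corrections at link $j$, then $\mathbb EU_L\le5(b+1)/\alpha^2$.

*Proof of Lemma 2.* We have $y^1=y^L+\sqrt{2L}\sum_{j<L}D^j$ and $y^L=\boldsymbol\mu+\sqrt LD^L$. The stopping conditions of the links therefore give (5).

For the count, assume $b<\infty$. Each correction lowers $\|D^j-c^j\|^2$ by at least $\alpha^2$. Thus the final value of $c^j$ satisfies

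$$
\alpha^2U_j\le2\langle c^j,D^j\rangle-\|c^j\|^2\le\|D^j\|^2 .
\tag{6}
$$

In particular, $u_j:=\mathbb EU_j\le T/\alpha^2$. Set $u_{L+1}=0$.

Fix $2\le j\le L$. A *record* is a finite list of triples, each specifying a query, an existing link among $j-1,j,j+1$, and a sign. There are at most $(6KT)^u$ records of length $u$.

For a string $z\in\mathcal Z$ and a record $\mathsf r$, define a replay of the whole interaction as follows. The rule receives the messages $z$. Links $j-1,j,j+1$ make the corrections listed in $\mathsf r$ instead of running their tests. Everything else is unchanged.

The replay never reads $\xi^j$ or $\xi^{j+1}$. Indeed, the rule reads only actions and $z$, the master reads only $y^1$ and the answers, and no other link involves these two copies. Hence the replay's final vector $c^j(z,\mathsf r)$ is independent of $D^j\sim N(0,I_T)$, and
$$\mathbb E\exp\Bigl(\langle c^j(z,\mathsf r),D^j\rangle-\tfrac12\|c^j(z,\mathsf r)\|^2\Bigr)=1 .$$

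By induction over time, the actual run equals the replay indexed by its own string and record. Give $(z,\mathsf r)$ the weight $\frac12|\mathcal Z|^{-1}(12KT)^{-|\mathsf r|}$. The selection inequality (Lemma 5) and (6) yield
$$\tfrac12\alpha^2u_j\le(b+1)\log2+(u_{j-1}+u_j+u_{j+1})\log(12KT).$$
Since $\alpha^2\ge10\log(12KT)$,
$$u_j\le\tfrac15(u_{j-1}+u_j+u_{j+1})+\delta,\qquad\delta:=2(b+1)\log2/\alpha^2 .$$

Put $\bar u_j=\max_{i\ge j}u_i$. For $j\ge2$ we obtain $\bar u_j\le\frac15(\bar u_{j-1}+2\bar u_j)+\delta$, that is, $\bar u_j\le\frac13\bar u_{j-1}+\frac53\delta$. Consequently,
$$u_L\le3^{1-L}T/\alpha^2+\tfrac52\delta\le5(b+1)/\alpha^2 .\qquad∎$$

Theorem 1 combines the two counts into a dynamic-regret bound.

**Theorem 1.** Under Assumptions 1–3, the policy above satisfies
$$\operatorname{Reg}_T\le C(\log T)^{5/2}\sqrt{\log(KT)}\;T\,F(\Delta)^{1/4}.$$
In particular, $\Delta=\Delta_\star$ gives $\operatorname{Reg}_T\le C(\log T)^{5/2}\sqrt{\log(KT)}\,R_b$.

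*Proof of Theorem 1.* Suppose first that $L\kappa\Gamma\le T$. For each block, let
$$k_{\mathcal I}=\max\bigl\{1,\lceil\sqrt{NP_{\mathcal I}/P_T}\rceil\bigr\},$$
with $k_{\mathcal I}=1$ if $P_T=0$. Then $k_{\mathcal I}\le T$, and

$$
\sum_{\mathcal I}k_{\mathcal I}^2\le4N,
\qquad
\sum_{\mathcal I}P_{\mathcal I}^2/k_{\mathcal I}^2\le P_T^2/N .
\tag{7}
$$

We construct a comparator list $\sigma^\star$ along the realized run, according to which term attains the minimum in $\mathcal E$.

If it is $5(b+1)$, include one repair with $k=0$ for every correction of link $L$, with the same query and sign. By (3) and (4), these repairs contribute exactly $\sqrt L\,W_tc^L$ to the offset. Here we use that $c^L$ is supported on past rounds and that $W_t$ vanishes on earlier blocks. Also include the repairs of Lemma 1(c) for $y=\boldsymbol\mu$ and $k=k_{\mathcal I}$, computed with their own offset. The offset of $\sigma^\star$ is the sum of the two contributions.

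Otherwise, include only the repairs of Lemma 1(c) for $y=y^L$ and $k=k_{\mathcal I}$.

In both cases, Lemmas 1 and 2 and (7) give $\mathbb E|\sigma^\star|\le\mathcal E/\alpha^2$. Hence $\mathbb E\log(1/w(\sigma^\star))\le\Gamma$.

Multiply the appropriate inequality in (5) by $s_t(i)$ and add the stopping condition of Lemma 1(c). For $t\in\mathcal I$, this gives
$$|\widehat\mu_t^{\sigma^\star}(i)-\mu_t(i)|\le\min\{2,\beta k_{\mathcal I}s_t(i)\}\le h_t(i)+\frac{\beta k_{\mathcal I}^2}{2\sqrt\Lambda}.$$
The last step is the AM–GM inequality. It lets one bonus serve all blocks, although the values $P_{\mathcal I}$ are unknown.

Put $f_t(i)=\mu_t(i)+2h_t(i)$. The recommendation rule implies
$$\max_i\mu_t(i)\le f_t(\sigma_t^\star)+\beta k_{\mathcal I}^2/\sqrt\Lambda .$$
Sum over $t$, and apply the master guarantee (Lemma 6), Lemma 1(b), and (7). Since $N\Delta\le2T$,

$$
\begin{aligned}
\operatorname{Reg}_T
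&\le25\sqrt{L\kappa T\Gamma}+2\,\mathbb E\sum_th_t(i_t)+\frac{8\beta T}{\sqrt\Lambda}\\
&\le25\sqrt{L\kappa T\Gamma}+(12+4\log T)\frac{\beta T}{\sqrt\Lambda}.
\end{aligned}
\tag{8}
$$

If $L\kappa\Gamma>T$, the last bound holds because $\operatorname{Reg}_T\le2T$.

Let $A=(\kappa\mathcal E/(T\Lambda))^{1/4}$. The choice of $\alpha$ gives
$$\frac{\alpha}{\sqrt\Lambda}\le C\sqrt{\frac{\log(KT)}\Lambda}+A,
\qquad
\sqrt{\kappa T(1+\mathcal E/\alpha^2)}\le T\bigl(\Lambda^{-1/2}+A\bigr).$$
Moreover, $\Lambda^{-2}\le F(\Delta)$, and
$$A^4\le C\log^2T\left(\frac{\kappa d}{\Delta^2}+\frac{\kappa\Delta P_T^2}{T^2}+\frac{\kappa d}{T\Delta}\min\Bigl\{b,\frac{dT}\Delta\Bigr\}\right)\le C\log^2T\;F(\Delta).$$
Substituting in (8) proves the first claim, and (2) gives the second. ∎

## 4. A Matching Lower Bound

We first construct a hard stationary instance on one block. It must use few bits. Its parameter must also have small norm, because replacing the parameter between blocks consumes path length.

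Following Jin (2026), we hide a good arm by correlating it with the error of the posterior mean. The rule can compute most of this error without seeing any reward. Only the part caused by reward noise has to be communicated, and this part is small.

**Lemma 3.** Let $n\ge d$, $b_0\in[0,d]$, and $\chi=1+\kappa b_0/d$. There is a distribution over stationary $n$-round instances with feedback budget $b_0$ and
$$\|\theta\|\le\tfrac12d\sqrt{\chi/(\kappa n)}$$
under which every policy has expected regret at least $c\,\chi^{1/4}\sqrt{dn/\log d}$.

*Proof of Lemma 3.* It suffices to consider deterministic policies. We use $M\le d$ phases of $H=\lfloor n/M\rfloor$ rounds each, so $MH\ge n/2$. A phase offers a fixed list of $\kappa$ arms, padded by repetition. Leftover rounds offer only zero arms. Let $C_0$ be a sufficiently large universal constant.

*Small budgets.* Suppose $\chi<C_0\log^2d$. We use the grouping construction of Chu et al. (2011) and Hu et al. (2026), which needs no feedback. Take $M=\lfloor d/\kappa\rfloor$ disjoint groups of $\kappa$ basis vectors, and offer one group per phase. In each group, one independent uniform coordinate of $\theta$ equals $\varepsilon=\frac14\sqrt{d/n}$. All other coordinates are zero.

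The norm bound holds, and $H\varepsilon^2\le\kappa/8$. By Lemma 7, the regret is at least $\varepsilon MH/4\ge\sqrt{dn}/32$, which suffices in this case.

*Parameters for large budgets.* Now suppose $\chi\ge C_0\log^2d$. Then $\kappa\ge\kappa b_0/d\ge\chi/2$. Set

$$
M=\Bigl\lceil\frac{\sqrt\chi\,d}\kappa\Bigr\rceil\le\frac{2\sqrt\chi\,d}{\kappa}\le d,
\qquad
\lambda=M^{-1/2},
\qquad
\omega=\frac1{250}\sqrt{\frac\chi{\kappa n}} .
$$

Draw $\vartheta\sim N(0,I_d)$ and put $\theta=3\sqrt d\,\omega\vartheta$. A vector $X$ represents the arm $X/(3\sqrt d)$, whose mean reward is $\omega\langle X,\vartheta\rangle$.

*An ideal experiment.* We first ignore the feedback and norm constraints, extending the policy arbitrarily to long arms. At the start of a phase, let $\mathcal F$ contain all earlier arms, hidden indices, actions, and rewards. Inductively, $\vartheta\mid\mathcal F\sim N(m,\Sigma)$ with $\Sigma\preceq I$. Put $\Omega=I+\lambda^2\Sigma\preceq2I$.

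Draw a hidden index $J$ uniformly from $[\kappa]$. Given $(\vartheta,\mathcal F,J)$, independently draw
$$X_J\sim N(\lambda(\vartheta-m),I),\qquad X_i\sim N(0,\Omega)\quad(i\ne J).$$
For an observer who also sees $J$, the arms update the posterior by

$$
m_+=m+\lambda\Sigma\Omega^{-1}X_J,\qquad\Sigma_+^{-1}=\Sigma^{-1}+\lambda^2I .
\tag{9}
$$

A reward $r$ from the arm $X$ updates it by

$$
\Sigma_+^{-1}=\Sigma^{-1}+\omega^2XX^\top,\qquad m_+=\Sigma_+(\Sigma^{-1}m+\omega Xr).
\tag{10}
$$

These updates preserve the inductive hypothesis.

With $m,\Sigma$ taken at the start of the phase, define
$$Z_i=\Omega^{-1/2}X_i,\qquad V=\vartheta-m-\lambda\Sigma\Omega^{-1}X_J .$$
Given $(\mathcal F,J)$, the $Z_i$ are independent standard Gaussian vectors, and $V\sim N(0,\Sigma\Omega^{-1})$ is independent of them. This joint law does not depend on $J$. Hence $J$ remains uniform given $(\mathcal F,Z,V)$. The mean reward of arm $i$ is

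$$
\omega\langle X_i,m+V\rangle+\omega\lambda\,Z_i^\top\Sigma Z_J .
\tag{11}
$$

Call the phase *good* if, for all $i$ and all $j\ne i$,

$$
\begin{gathered}
\|Z_i\|\le2\sqrt d,\qquad Z_i^\top\Sigma Z_i\ge d/4,\qquad|Z_i^\top\Sigma Z_j|\le d/16,\\
\sum_{l\le\kappa}(Z_i^\top\Sigma Z_l)^2\le32d^2,\qquad|\langle X_i,m+V\rangle|\le\lambda d/32 .
\end{gathered}
$$

This event depends only on $(\mathcal F,Z,V)$, and it implies $\|X_i\|\le3\sqrt d$.

We bound its failure probability using the fact that a centered Gaussian vector in at most $d$ dimensions, with covariance at most $I$, has norm above $2\sqrt d$ with probability at most $e^{-d/2}$. This covers the first condition. The others are handled as follows.

- If all earlier phases are good, then $\operatorname{tr}\Sigma^{-1}\le2d+9dn\omega^2\le3d$, so $\operatorname{tr}\Sigma\ge d/3$. Lemma 1 of Laurent and Massart (2000) gives $\Pr(Z_i^\top\Sigma Z_i\le\operatorname{tr}\Sigma-2\sqrt{dx})\le e^{-x}$. Take $x=d/576$.
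- Given $Z_i$ with $\|Z_i\|\le2\sqrt d$, the variables $Z_i^\top\Sigma Z_j$, $j\ne i$, are independent centered Gaussians of variance at most $4d$. The third and fourth conditions therefore each fail with probability at most $2e^{-cd}$.
- Except with probability $3e^{-d/2}$, we have $\|m+V\|\le\|\vartheta\|+\|\vartheta-m\|+\|V\|\le6\sqrt d$. Given such $(\mathcal F,V)$, the variable $\langle X_i,m+V\rangle$ is a centered Gaussian of variance at most $72d$. The last condition then fails with probability at most $2e^{-c\lambda^2d}$.

Both $d$ and $\lambda^2d$ are at least $\sqrt\chi/4$. Thus, except with probability $Cd^3e^{-c\sqrt\chi}\le0.01$, all phases are good and $\|\vartheta\|\le2\sqrt d$.

In a good phase, (11) shows that arm $J$ beats every other arm by at least

$$
\omega\lambda d/8\ge c\,\chi^{1/4}\sqrt{d/n}.
\tag{12}
$$

Also,
$$H\max_i\sum_j(\omega\lambda Z_i^\top\Sigma Z_j)^2\le\frac{32d^2n\omega^2}{M^2}\le\frac\kappa4 .$$
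Apply Lemma 7 conditionally on $(\mathcal F,Z,V)$. In expectation, at least $0.99MH/4$ rounds lie in good phases and miss the hidden arm.

*The part that requires feedback.* Let $\bar m$ start at zero and follow (9) and (10), with each reward replaced by its mean $\omega\langle X,\vartheta\rangle$. A rule that knows $\vartheta$ can compute $\Sigma$ and $\bar m$ from the earlier arms, hidden indices, and actions.

The difference $\tilde m=m-\bar m$ is unchanged by (9), so that step multiplies $\|\tilde m\|_{\Sigma^{-1}}^2$ by at most $1+\lambda^2$. Under (10),
$$\tilde m_+=\Sigma_+(\Sigma^{-1}\tilde m+\omega X\xi_t),$$
which raises $\|\tilde m\|_{\Sigma^{-1}}^2$ by at most $\omega^2\|X\|^2$ in conditional expectation. After $k$ lists and $t$ rewards, consider
$$(1+\lambda^2)^{-k}\|\tilde m\|_{\Sigma^{-1}}^2+9d\omega^2(n-t).$$
Stopped at the first arm with $\|X\|>3\sqrt d$, this is a nonnegative supermartingale. We have $(1+\lambda^2)^M\le\mathrm e$ and $\Sigma^{-1}\succeq I$. By the maximal inequality, with probability at least $0.99$ the following holds at all times up to that stop:

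$$
\lambda^2\|\tilde m\|^2\le\frac{900\,\mathrm e\,dn\omega^2}M\le\zeta^2,
\qquad\zeta^2:=\frac{\sqrt\chi}{25}.
\tag{13}
$$

*Implementation with $b_0$ bits.* For each phase, draw in advance a pool of $\lfloor e^{3\zeta^2}\rfloor$ independent vectors $Y_p\sim N(0,I)$. At the start of the phase, the monitor computes $u=-\lambda\tilde m$. Let $\varphi$ be the density of $N(u,I)$ with respect to $N(0,I)$.

The monitor accepts each $Y_p$ independently with probability $\min\{1,e^{-2\zeta^2}\varphi(Y_p)\}$. It sends the first accepted index, or $1$ if there is none. On receiving $p$, the rule sets
$$X_J=\lambda(\vartheta-\bar m)+Y_p,$$
and it generates the other arms as before. The number of bits used is at most $5\zeta^2M\le0.4\chi d/\kappa\le b_0$.

Suppose $\|u\|\le\zeta$. Under $N(u,I)$, the variable $\log\varphi$ has law $N(\|u\|^2/2,\|u\|^2)$, so it exceeds $2\zeta^2$ with probability at most $e^{-\zeta^2}$. Hence $\min\{\varphi,e^{2\zeta^2}\}$ has mass at least $1-e^{-\zeta^2}$ under $N(0,I)$.

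It follows that the law of an accepted vector is within total variation $e^{-\zeta^2}$ of $N(u,I)$, and that each vector is accepted with probability at least $\frac12e^{-2\zeta^2}$. Given $\vartheta$ and the past, the law of $X_J$ is therefore within
$$e^{-\zeta^2}+\exp(-e^{\zeta^2}/4)\le0.01/M$$
of its ideal law.

Finally, replace $\theta$ by zero if $\|\vartheta\|>2\sqrt d$, and replace any arm of norm above one by zero. Then $\|\theta\|\le6d\omega$, which meets the required bound. Fixing all the randomness of the environment other than the reward noise gives an instance satisfying Assumption 3.

Couple this experiment with the ideal one, phase by phase. They coincide except with probability $0.03$. Hence the expected number of rounds that incur the gap (12) is at least $(0.99/4-0.03)MH\ge n/10$. Regret is nonnegative in all other rounds, and the lemma follows. ∎

Theorem 2 divides both budgets among independent copies of this block.

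**Theorem 2.** For every $b\in[0,\infty]$ and every policy, some instance satisfying Assumptions 1–3 has
$$\operatorname{Reg}_T\ge c\,R_b/\sqrt{\log d}.$$

*Proof of Theorem 2.* Let $n=\Delta_\star$ and $b_0=\min\{bn/T,d\}$, so that $G(n)=\chi d^2/n^2$. Concatenate $\lfloor T/n\rfloor$ independent instances from Lemma 3. In leftover rounds, keep the last parameter and offer zero arms. The total feedback is at most $(T/n)b_0\le b$.

All parameters have norm at most $\rho:=\frac12\sqrt{nG(n)/\kappa}$. Since $\chi\le2\kappa$, we have $\rho^2\le d^2/(2n)$.

If $n=T$, the path is constant and $\rho\le1$. If $n<T$, the definition of $\Delta_\star$ gives $\rho\le nP_T/(2T)$. The path length is then at most $2\rho T/n\le P_T$, and $\rho^3\le d^2P_T/(4T)\le1$. Thus Assumption 2 holds in both cases.

Apply Lemma 3 to each block, conditionally on the earlier blocks. The expected regret is at least
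$$\frac T{2n}\cdot c\,\chi^{1/4}\sqrt{\frac{dn}{\log d}}=\frac{c\,T\,G(n)^{1/4}}{2\sqrt{\log d}}.$$
Some instance in the support has at least this regret, and (2) completes the proof. ∎

## 5. Conclusion

We determined, up to logarithmic factors, the minimax dynamic regret of $K$-armed linear bandits as a function of the reward information available to the decision sets. Feedback is free below an explicit threshold. Above it, the regret grows as $b^{1/4}$ without drift and as $b^{1/8}$ when drift dominates, until it reaches the fully adaptive rate.

We leave two questions open. The first is whether a polynomial-time policy attains (1). The second is whether (1) extends to general sub-Gaussian noise, where a reward can no longer be split exactly into independent copies.

## Appendix. Technical Lemmas

**Lemma 4 (Block length).** The relations (2) hold.

*Proof of Lemma 4.* Write $n=\Delta_\star$ and $A_3=\kappa P_T^2/T^2$. If $n=T$, then $n\ge d$. Otherwise $d^2/n^2\le A_3n$, and $P_T\le T/d^2$ gives $n^3\ge d^5$.

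By minimality, $A_3(n-1)<G(n-1)\le4G(n)$, so $F(n)\le9G(n)$. Conversely, $F(\Delta)\ge G(n)$ for every real $\Delta\in(0,T]$. For $\Delta\le n$ this holds because $G$ is decreasing, and for $\Delta>n$ because $A_3\Delta\ge G(n)$. Thus $F(n)\asymp G(n)\asymp\inf_{(0,T]}F$.

For nonnegative coefficients,
$$\inf_{0<\Delta\le T}\Bigl(\frac{A_1}{\Delta^2}+\frac{A_2}\Delta+A_3\Delta\Bigr)\asymp\frac{A_1}{T^2}+\frac{A_2}T+A_1^{1/3}A_3^{2/3}+\sqrt{A_2A_3}.$$
The lower bound follows from AM–GM. For the upper bound, take $\Delta=\min\{T,\max\{(A_1/A_3)^{1/3},(A_2/A_3)^{1/2}\}\}$, or $\Delta=T$ if $A_3=0$.

The function $F$ is the minimum of two such expressions, with $(A_1,A_2)=((1+\kappa)d^2,0)$ and $(A_1,A_2)=(d^2,\kappa db/T)$. Taking fourth roots and multiplying by $T$ gives the two entries of (1). ∎

**Lemma 5 (Selection inequality).** Let $(X_\sigma)$ be a countable family with $\mathbb Ee^{X_\sigma}\le1$, and let positive weights $w(\sigma)$ sum to at most one. Every random index $\hat\sigma$ satisfies $\mathbb EX_{\hat\sigma}\le\mathbb E\log(1/w(\hat\sigma))$.

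*Proof of Lemma 5.* We have $X_{\hat\sigma}+\log w(\hat\sigma)\le\log\sum_\sigma w(\sigma)e^{X_\sigma}$. Take expectations and apply Jensen's inequality. ∎

The next lemma adapts the biased exponential-weights analysis of Zimmert and Lattimore (2022) and Jin (2026).

**Lemma 6 (Master guarantee).** Suppose $L\kappa\Gamma\le T$, and let $f_t=\mu_t+2h_t$. Every random list $\sigma^\star$ with $\mathbb E\log(1/w(\sigma^\star))\le\Gamma$ satisfies
$$\mathbb E\sum_t\bigl(f_t(\sigma_t^\star)-f_t(i_t)\bigr)\le25\sqrt{L\kappa T\Gamma}.$$

*Proof of Lemma 6.* Let $\mathbb E_t$ condition on everything determined before $i_t$ is drawn. The exploration mixture gives $\ell_t(i)\le\kappa/\gamma=1/(4L\eta)$. Since $q_t\le2p_t$, it also gives $\langle q_t,\ell_t\rangle\le2\kappa$.

Fix $i$ and put $z=\pm\eta\,x_t(i)^\top H_t^+a_t$. By Cauchy–Schwarz, $|z|\le1/(4L)$. Using $e^x\le1+x+x^2$ for $|x|\le1$,
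$$\mathbb E_t[e^{zy_t^1}\mid i_t]=e^{z\mu_t(i_t)+Lz^2/2}\le1+z\mu_t(i_t)+2Lz^2 .$$
Averaging over $i_t$ gives $\mathbb E_te^{zy_t^1}\le\exp(\pm\eta\mu_t(i)+2L\eta^2\ell_t(i))$. The two signs yield

$$
\mathbb E_te^{\eta(f_t(i)-\widehat f_t(i))}\le1,
\qquad
\mathbb E_te^{\eta\widehat f_t(i)}\le1+\eta f_t(i)+4L\eta^2\ell_t(i)+36\eta^2 .
$$

The second bound uses $f_t(i)+4L\eta\ell_t(i)\in[-1,6]$ and $\eta\le1/8$.

For each fixed list, $\sigma_t$ is determined before $i_t$. The first bound and Lemma 5 therefore give
$$\mathbb E\sum_t(f_t-\widehat f_t)(\sigma_t^\star)\le\Gamma/\eta .$$
Telescoping the total expert weight gives
$$\log w(\sigma^\star)+\eta\sum_t\widehat f_t(\sigma_t^\star)\le\sum_t\log\sum_iq_t(i)e^{\eta\widehat f_t(i)} .$$
Take expectations, and apply Jensen's inequality and the second bound. Since $\langle q_t-p_t,f_t\rangle\le6\gamma$, the quantity in the lemma is at most $2\Gamma/\eta+68L\eta\kappa T$. The choice of $\eta$ completes the proof. ∎

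The last lemma is the standard change-of-measure argument of Auer et al. (2002).

**Lemma 7 (Hidden arm).** Consider $\kappa\ge2$ arms with unit Gaussian noise and means $\nu_i+\delta_{iJ}$, where $J$ is uniform on $[\kappa]$. If $H\max_i\sum_j\delta_{ij}^2\le\kappa/4$, every policy misses arm $J$ in at least $H/4$ of $H$ rounds in expectation.

*Proof of Lemma 7.* Let $\mathbb P_j$ be the law given $J=j$, let $\mathbb P_0$ be the law with means $\nu_i$, and let $N_i$ count the plays of arm $i$. Then $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)=\frac12\sum_i\mathbb E_0[N_i]\delta_{ij}^2$, whose average over $j$ is at most $1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$. Hence $\frac1\kappa\sum_j\mathbb E_jN_j\le H(1/\kappa+1/4)\le3H/4$. ∎
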